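# How Much Label Shift Can Subsampling Remove? Exact Exponents for a Calibrated Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare classes make labels expensive. The ALLS framework of Zhao, Liu, Anandkumar and Yue corrects part of a label shift by subsampling with proxy labels and the rest by importance weighting. We find the exact exponents of this trade-off, over all active learners, in a model with one dominant class and several equally reweighted rare classes. The learner knows the weights and both feature marginals, may query any point, and holds a calibrated proxy score for the event that a label is rare.

Suppose the posterior among the rare classes has $j$th derivative at most $M_j$ in the score, and let $\tau=\liminf M_j^{1/j}>0$. Let the rare classes have mass $p$ in the source, $m\ge p$ among the requested labels, and at least $1/2$ in the target. For a finite class $H$, $n$ labels and $0\le b\le 1/2$, excess error of order $(m/p)^a(\log|H|/mn)^b$ is attainable above the curve

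$$\tan\pi a=\tanh(\pi\tau)\,\tan\pi b$$

and unattainable below it. Hence slowly vanishing excess error costs $\frac{\log|H|}{m}(m/p)^{\tanh\pi\tau+o(1)}$ labels in the worst case as $m/p\to\infty$.

**Keywords:** Active Learning, Label Shift, Subsampling, Minimax Lower Bounds, Extrapolation

## 1. Introduction

A class that matters at test time may be almost absent from the pool available for labeling. A learner can give large weights to the few examples it sees, or it can use a proxy classifier to look for more. Zhao et al. (2020) combine the two in ALLS, which subsamples from the source to a *medial distribution* and reweights from there to the target. Their error bound has a variance term that grows with the shift and a constant term caused by the proxy's mistakes. It leaves open whether either term is necessary, and whether their recommended uniform medial distribution is optimal.

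The obstacle is that subsampling changes where labels are requested, while the label distribution at each point stays fixed. Near the target's decision boundary, rare labels remain rare. A learner that collects them elsewhere must extrapolate.

We compute the cost of this extrapolation when the proxy is calibrated and the rare classes share one known weight. For slowly vanishing excess error, shift left to importance weighting enters the label complexity linearly. Shift removed by subsampling enters with exponent $\tanh\pi\tau$, where $\tau$ is the bandwidth of the smoothness class. For Lipschitz posteriors, and even for posteriors analytic in a strip, $\tau=\infty$ and subsampling gives no polynomial saving in the worst case. For band-limited posteriors it does, and the uniform medial distribution has the optimal exponent. The lower bound needs only three classes and covers every adaptive learner. A non-adaptive algorithm matches it.

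## 2. Background

**Learning under Label Shift** Label shift changes the class proportions and preserves the feature distribution of each class. The class weights can be estimated with a blackbox predictor (Lipton et al., 2018; Azizzadenesheli et al., 2019), and their second moment governs weighted learning (Cortes et al., 2010). Maity et al. (2020) give passive nonparametric minimax rates. Chatterji et al. (2022) show that the passive minimax risk in a nonparametric model is determined by the number of minority examples. Their bound does not cover an active learner, which can raise that number by choosing where to look.

**Active Learning under Imbalance** Without shift, the leading term of agnostic label complexity is known (Beygelzimer et al., 2009; Hanneke, 2025). Under label shift, the closest work is Zhao et al. (2020) and its extended version (Zhao et al., 2021). Both prove upper bounds, and the latter compares uniform and square-root medial distributions experimentally. Filtering by a pilot score also underlies local case-control sampling (Fithian and Hastie, 2014). A local minimax bound for a class of active sampling schemes in imbalanced logistic regression appears in arXiv:2612.39416. We know of no earlier lower bound expressed as a function of the medial distribution.

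**Stable Extrapolation** Extrapolation of band-limited functions is classical (Landau, 1986). Sharp power laws are known for analytic continuation (Demanet and Townsend, 2016; Grabovsky and Hovsepyan, 2019). The nearest analytic result is that of Batenkov et al. (2018), who recover entire functions seen through a super-exponentially decaying window. Our window is logistic, so it decays only exponentially and on one side.

We borrow three ideas. Pairing a linear estimator with a hardest perturbation follows Donoho (1994). The testing argument is Assouad's (see Tsybakov, 2009). Our change of variables is a hyperbolic form of the one that diagonalizes the finite Hilbert transform (Koppelman and Pincus, 1959), and it also appears in the study of entanglement at finite temperature (Cardy and Tonni, 2016).

## 3. The Calibrated-Proxy Framework

**Problem Description** A datapoint is a pair $(x,z)\in\mathbb R\times\mathcal Z$. Here $x$ is the proxy score, and $z$, in a standard Borel space, holds the other features. Class $0$ is dominant and classes $1,\dots,k$ are rare, with $k\ge2$. Writing $\sigma(x)=1/(1+e^{-x})$, we assume

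$$D_{\rm src}(Y=0\mid x,z)=1-\sigma(x),\qquad D_{\rm src}(Y=y\mid x,z)=\sigma(x)\,g_y(x,z)\quad(y\ge1),\tag{1}$$

where $g(x,z)$ is an unknown probability vector. Thus $x$ is the exact log-odds of a rare label. Let $p=\mathbb E_{\rm src}\,\sigma(X)$, and let $D_{\rm rare}$ be the law of $(X,Z)$ given $Y\neq0$.

The target $D_{\rm tar}$ gives the rare classes total mass $q$, through the weights $r_0=(1-q)/(1-p)$ and $r_1=\dots=r_k=q/p$. Neither feature marginal depends on $g$. We give the learner both marginals and the weights, so unlabeled data and weight estimation are free. For a finite class $H$, the *excess error* of a classifier $h$ is $\mathrm{err}(h)-\min_{h'\in H}\mathrm{err}(h')$, where err is target error.

**Smoothness** Fix a sequence $M=(M_j)_{j\ge1}$ in $(0,\infty]$. Let $\mathcal G_M$ contain the measurable $g$ for which $\partial_x^jg_y$ exists and is bounded in absolute value by $M_j$, for each $y$ and each $j$ with $M_j<\infty$. No smoothness in $z$ is required. The *bandwidth* of the class is

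$$\tau=\liminf_{j\to\infty}M_j^{1/j},$$

and we assume $\tau\in(0,\infty]$. Band-limited functions correspond to $M_j=\tau^j$. Bounds on finitely many derivatives give $\tau=\infty$, as do the analytic bounds $M_j=c^jj!$.

**The medial distribution** For $m\in[p,1]$, an *$(n,m)$-learner* adaptively chooses at most $n$ points and receives a fresh label from (1) at each. Under every $g\in\mathcal G_M$, it receives at most $mn$ rare labels in expectation. It may output any classifier.

We thus measure the medial distribution on the requested labels. Random sampling has $m=p$, a uniform medial distribution has $m=k/(k+1)$, and $m=1$ imposes no restriction. Subsampling corrects a factor $m/p$ of the shift and leaves a factor $q/m$ to the weights.

**Algorithm Description** Suppose $\tau<\infty$. Choose $t>\tau$, and put

$$\rho=t-\tau,\qquad\psi(x)=\frac{\sin\rho x}{\rho x},\qquad\mu(x)=\frac\rho\pi\psi(x)^2,\qquad P_{\rm ss}(x)=\frac{m(1+e^x)}{m+e^x}.$$

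Then $\mu$ is a probability density, $P_{\rm ss}\le1$, and $P_{\rm ss}(x)\sigma(x)=m\,\sigma(x-\log m)$.

Algorithm 1 draws an anchor $(X,Z)$, moves its score to $X'=X+\Delta$, and subsamples with $P_{\rm ss}$. It carries the label back to the anchor with the signed weight

$$W=\mathbf 1[Y\ne0]\;\frac{\kappa_{X-\log m}(X'-\log m)\,\psi(\Delta)}{m\,\sigma(X'-\log m)\,\mu(\Delta)}.\tag{2}$$

The kernels $\kappa_s$ are constructed in Lemma 5. The algorithm also uses $A_0(h)=D_{\rm tar}(h(X,Z)=Y=0)$, which is known to the learner.

**Algorithm 1** Subsampling with Extrapolation

> **Input:** class $H$, budget $n$, medial level $m$, bandwidth $t$, kernels $\kappa_s$, clipping level $T$
>
> **For** $i=1,\dots,n$:
> 1. Draw $(X_i,Z_i)\sim D_{\rm rare}$ and $\Delta_i\sim\mu$ independently, and set $X_i'=X_i+\Delta_i$.
> 2. With probability $P_{\rm ss}(X_i')$, request the label $Y_i$ of $(X_i',Z_i)$. Otherwise set $Y_i=0$.
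> 3. Let $\bar W_i$ be the weight (2), clipped to $[-T,T]$.
>
> **Output:** $\arg\max_{h\in H}\ A_0(h)+\frac qn\sum_i\bar W_i\,\mathbf 1[h(X_i,Z_i)=Y_i]$

Each round yields a rare label with probability at most $m$, so this is an $(n,m)$-learner.

If $X$ has an everywhere positive density given $Z$, the law of $(X',Z)$ is absolutely continuous with respect to the source marginal. Rejection sampling from an unlimited pool then reproduces it to any accuracy in total variation, and the anchor can be drawn afterwards from its conditional law. For such marginals the algorithm can be run in the pool-based setting.

## 4. Theoretical Analysis

We state an upper bound, a lower bound, and their consequences. The proofs are in the appendices. Define the subsampled shift and the effective sample size by

$$S=\frac mp,\qquad N=\frac{mn}{\log(2|H|)}.$$

For $0\le b\le\frac12$ and $\nu\ge0$, let

$$a_\tau(b)=\frac1\pi\arctan\big(\tanh(\pi\tau)\tan\pi b\big),\qquad\chi_\tau(\nu)=\max_{0\le b\le1/2}\big(\nu b-a_\tau(b)\big),\tag{3}$$

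with the conventions $a_\tau(\frac12)=\frac12$ and $\tanh\infty=1$.

**Theorem 1** *Let $0\le b\le\frac12$ and $a>a_\tau(b)$. There is a constant $C=C(\tau,a,b)$ such that, for every source marginal, every $q$, every finite $H$, every $n\ge1$ and every $m\in[p,1]$, some non-adaptive $(n,m)$-learner has expected excess error at most*

$$C\,q\,S^aN^{-b}\tag{4}$$

*for all $g\in\mathcal G_M$. The same holds for $a=b=\frac12$.*

At $a=b=\frac12$, the bound is $Cq\sqrt{\log(2|H|)/(pn)}$. This is the rate of importance weighting alone. It does not depend on $m$, and it corresponds to the $d_2$ variance term of ALLS. When $\tau<\infty$, every $b\in(0,\frac12)$ allows $a<b$, and then (4) improves as $m$ grows. None of these bounds has a constant bias term.

**Theorem 2** *Fix $M$, $\nu>0$ and $\delta>0$. There is $S_0=S_0(M,\nu,\delta)$ with the following property. Let $k=2$, $q\in[\frac12,1)$ and $d\ge1$. Let $Z$ be uniform on $\{\pm1,\dots,\pm d\}$ and independent of $X$, where $X$ has any source law with*

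$$\beta:=D_{\rm rare}\big(\log p+1\le X\le\log p+2\big)>0.$$

*If $S\ge S_0$, there is a class $H$ of size $2^d$ such that every $(n,m)$-learner with $N\le S^\nu$ has, for some $g\in\mathcal G_M$, expected excess error at least*

$$q\,\beta\,S^{-\chi_\tau(\nu)-\delta}.\tag{5}$$

*If $\nu<\tanh\pi\tau$, then (5) can be replaced by $c\,q\,\beta$ with $c=c(M,\nu)>0$.*

The number $\beta$ is the fraction of rare examples in a unit window near the target's decision boundary, for fixed $q$. It is at least $0.24$ in the Gaussian example of Section 5. In the hard instances, $H$ contains the Bayes classifier and the two rare classes have equal mass. In particular, $q=\frac23$ gives a uniform target.

To combine the theorems, let $\mathcal E$ be the minimax expected excess error of $(n,m)$-learners over $\mathcal G_M$. We take its worst case over $k$, $\mathcal Z$, source marginals with rare mass $p$, and classes $H$ of size $2^d$.

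**Corollary 3** *Fix $M$ and $q\in[\frac12,1)$.*

*(i) If $S\to\infty$ and $N=S^{\nu+o(1)}$ with $\nu>0$, then $\mathcal E=S^{-\chi_\tau(\nu)+o(1)}$.*

*(ii) If $S\to\infty$, $\varepsilon\to0$ and $\varepsilon=S^{-o(1)}$, then the least $n$ with $\mathcal E\le\varepsilon$ is*

$$\log(2|H|)\cdot\frac qm\cdot\Big(\frac mp\Big)^{\tanh\pi\tau+o(1)}.\tag{6}$$

*(iii) If $b\ge0$ and $\mathcal E\le CS^aN^{-b}$ holds for all parameter values with one constant $C$, then $b\le\frac12$ and $a\ge a_\tau(b)$.*

Part (iii) shows how far the error bound of ALLS can be improved. At the rate $n^{-1/2}$, the power of the shift cannot be reduced for any $\tau>0$. A smaller power must be paid for with a slower rate, along the curve (3).

Part (i) has three regimes:

$$\chi_\tau(\nu)\ \begin{cases}=0,&\nu\le\tanh\pi\tau,\\ >\max\{0,\frac{\nu-1}2\},&\tanh\pi\tau<\nu<\coth\pi\tau,\\ =\frac{\nu-1}2,&\nu\ge\coth\pi\tau.\end{cases}\tag{7}$$

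Importance weighting attains the exponent $\max\{0,\frac{\nu-1}2\}$. With $n=p^{-\nu}\log(2|H|)$ labels, an unrestricted learner therefore gains a polynomial factor over it exactly when $\tanh\pi\tau<\nu<\coth\pi\tau$. This window is empty for $\tau=\infty$.

## 5. Examples

**Gaussian Scores** Put $x_p=\log\frac p{1-p}$. Let $X\sim\mathcal N(x_p+\frac12,1)$ given a rare label, and $X\sim\mathcal N(x_p-\frac12,1)$ given the dominant label. Bayes' rule gives (1). For $p\le\frac14$,

$$\beta\ge\Pr\big(\tfrac12\le\mathcal N(0,1)\le\tfrac32\big)>0.24.$$

Two Gaussians one standard deviation apart thus realize the worst-case exponents.

**An Accurate Proxy** Fix $\beta_0\in(0,\frac12)$ and $p\le\frac14$. Give $X$ the following law under $D_{\rm rare}$:

$$\beta_0\,\mathrm{Unif}[\log p+1,\log p+2]+(1-2\beta_0)\,\mathrm{Unif}[0,1]+\beta_0\,\mathcal N(x_0,1).$$

The first two components contribute at most $\beta_0/(ep)+1<(1-p)/p$ to $\mathbb Ee^{-X}$. We can therefore choose $x_0$ so that $\mathbb Ee^{-X}=(1-p)/p$. Then $p\,D_{\rm rare}/\sigma$ is a source marginal with rare mass $p$.

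The proxy label $\mathbf 1[x>0]$ misses at most a fraction $2\beta_0$ of the rare examples and flags at most a fraction $p/(1-p)$ of the dominant ones. Yet for $q\ge\frac12$, $\nu<\tanh\pi\tau$ and large $S$, Theorem 2 forces excess error $cq\beta_0$ whenever $N\le S^\nu$. A floor proportional to the proxy's miss rate, analogous to the constant term of ALLS, is thus unavoidable below the threshold. Theorem 1 removes it above the threshold.

**Choosing the Medial Distribution** Let $m\asymp p^\theta$ with $0\le\theta<1$. By (6), the label complexity has exponent $\theta+(1-\theta)\tanh\pi\tau$ in $1/p$. For finite $\tau$, the uniform choice ($\theta=0$) is optimal and the square-root choice ($\theta=\frac12$) is polynomially worse.

| $\tau$ | Uniform medial | Square-root medial | Budgets $\nu$ with a polynomial gain |
|---|---|---|---|
| 0.1 | 0.30 | 0.65 | (0.30, 3.29) |
| 0.25 | 0.66 | 0.83 | (0.66, 1.52) |
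| 0.5 | 0.92 | 0.96 | (0.92, 1.09) |
| $\infty$ | 1 | 1 | none |

Table 1: Exponents of $1/p$ in the label complexity (6), and the window from (7).

## 6. Conclusion

For a calibrated proxy and equally reweighted rare classes, the curve $\tan\pi a=\tanh(\pi\tau)\tan\pi b$ describes the trade-off between subsampling and importance weighting. The lower bound carries over to any setting that contains this model and gives the learner less, including stream-based learning with unknown weights.

The upper bound uses exact calibration and does not count unlabeled data. Our results determine worst-case exponents for large shifts. They leave open the subpolynomial factors, the effect of a finite pool, and the gains available under low noise.

## Appendix A. Proofs of Theorems 1 and 2

### A.1 A Conformal Map

Both theorems rest on one change of variables. Fix $t\in(0,\infty)$, put $\gamma=\tanh\pi t$, and define

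$$\xi(u)=\frac1\pi\operatorname{artanh}(\gamma\tanh\pi u),\qquad|\operatorname{Im}u|<\tfrac12.$$

The function $\tanh\pi u$ maps this strip conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. It maps $\Sigma=\{0<\operatorname{Im}u<\frac12\}$ onto the upper half-plane. Hence $\xi$ is analytic, injective and odd, and it commutes with conjugation. It maps $\mathbb R$ onto $(-t,t)$ and $\Sigma$ onto itself.

Differentiating $\tanh\pi\xi=\gamma\tanh\pi u$ gives

$$\xi'(u)=\frac{\gamma}{1+(1-\gamma^2)\sinh^2\pi u}=J(u)^2,\qquad J(u):=\sqrt\gamma\,\frac{\cosh\pi\xi(u)}{\cosh\pi u}.$$

The function $J$ is analytic, has no zeros, and decays exponentially on every closed substrip. Also $\xi(ib)=ia_t(b)$, so

$$a_t'(b)=\xi'(ib)=\frac\gamma{1-(1-\gamma^2)\sin^2\pi b}.\tag{8}$$

This slope increases strictly from $\gamma$ to $1/\gamma$ on $[0,\frac12]$.

**Lemma 4** *For all $u,v$ in the strip,*

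$$\sinh\pi(\xi(u)-\xi(v))=J(u)J(v)\sinh\pi(u-v).\tag{9}$$

*For real $u$ and $0\le b<\frac12$,*

$$0\le\operatorname{Im}\xi(u+ib)\le a_t(b).\tag{10}$$

**Proof** For (9), apply $\sinh(A-B)=\cosh A\cosh B\,(\tanh A-\tanh B)$ to both sides.

Inequality (10) is trivial for $b=0$, so let $b>0$. Put $c=(1-\gamma)/(1+\gamma)$ and $w=e^{2\pi(u+ib)}$. Then $e^{2\pi\xi(u+ib)}=(w+c)/(cw+1)$, which has the same argument as $(w+c)(c\bar w+1)$. Taking real and imaginary parts,

$$\cot\big(2\pi\operatorname{Im}\xi(u+ib)\big)=\frac{2c\cosh2\pi u+(1+c^2)\cos2\pi b}{(1-c^2)\sin2\pi b}.$$

The right side is smallest at $u=0$, and the cotangent decreases on $(0,\pi)$. ■

### A.2 Bounding Extrapolation Error

Let $PW_t$ be the space of functions $f(s)=\int_{-t}^t\phi(\zeta)e^{i\zeta s}d\zeta$ with $\phi\in L^2$. The next lemma recovers $f(s_0)$ from observations whose variance at $s$ is $1/\sigma(s)$.

**Lemma 5** *Fix $t\in(0,\infty)$ and $b\in(0,\frac12)$, and put $B(s)=\max\{1,e^{-s}\}^{a_t(b)}$. There is $C=C(t,b)$ such that, for each $N\ge1$ and $s_0\in\mathbb R$, some real function $\kappa_{s_0}$ satisfies*

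$$\int\frac{\kappa_{s_0}^2}{\sigma}\le C\,B(s_0)^2N^{1-2b},\qquad\Big|\int\kappa_{s_0}f-f(s_0)\Big|\le C\,B(s_0)N^{-b}\|f\|_2$$

*for all real $f\in PW_t$. The kernel can be taken jointly measurable in $s_0$ and its argument.*

**Proof** *Step 1: truncation in the new variable.* Let $F(u)=J(u)e^{is_0\xi(u)}$. It is analytic and decays exponentially on closed substrips. Its Fourier transform $K(w)=\frac1{2\pi}\int_{\mathbb R}F(u)e^{-iwu}du$ is therefore integrable. By Plancherel's theorem, $\int|K|^2=\frac1{2\pi}\int_{\mathbb R}\xi'=t/\pi$. Moving the contour to $\mathbb R+ib$ and using (10),

$$\int|K(w)|^2e^{-2bw}dw=\frac1{2\pi}\int|F(u+ib)|^2du\le C\,B(s_0)^2.$$

Let $K_+=K\cdot\mathbf 1[w>-\log N]$. For $w>-\log N$ we have $1/\sigma(w)\le1+N^{1-2b}e^{-2bw}$. For the remaining $w$ we have $1\le N^{-2b}e^{-2bw}$. Hence

$$\int\frac{|K_+|^2}\sigma\le C\,B(s_0)^2N^{1-2b},\qquad\|K-K_+\|_2\le C\,B(s_0)N^{-b}.\tag{11}$$

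*Step 2: return to the original variable.* For $u\in\Sigma$, the functions $\varphi_u(s)=e^{ius}$ and $\tilde\varphi_u(s)=J(u)e^{i\xi(u)s}$ lie in $L^2(\sigma\,ds)$. Euler's beta integral gives

$$\int e^{i\zeta s}\sigma(s)\,ds=\frac{i\pi}{\sinh\pi\zeta},\qquad0<\operatorname{Im}\zeta<1.$$

Together with (9), this yields, for $u,v\in\Sigma$,

$$\langle\tilde\varphi_u,\tilde\varphi_v\rangle=\frac{i\pi J(u)J(\bar v)}{\sinh\pi(\xi(u)-\xi(\bar v))}=\frac{i\pi}{\sinh\pi(u-\bar v)}=\langle\varphi_u,\varphi_v\rangle.$$

So $\tilde\varphi_u\mapsto\varphi_u$ extends to a linear isometry on the closed span of the $\tilde\varphi_u$. Extend it by zero on the orthogonal complement, and call the resulting contraction $\mathcal U$.

The functional $\varphi\mapsto\int K_+(w)\,(\mathcal U\varphi)(w)\,dw$ on $L^2(\sigma\,ds)$ has squared norm at most $\int|K_+|^2/\sigma$. By the Riesz theorem it equals $\varphi\mapsto\int\kappa\varphi\,ds$ for some $\kappa$ with

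$$\int|\kappa|^2/\sigma\le\int|K_+|^2/\sigma.\tag{12}$$

Write $\hat\kappa(\zeta)=\int\kappa(s)e^{i\zeta s}ds$. Evaluating the functional at $\tilde\varphi_u$ gives

$$J(u)\,\hat\kappa(\xi(u))=F_+(u):=\int K_+(w)e^{iuw}dw,\qquad u\in\Sigma.\tag{13}$$

*Step 3: boundary values.* By (12) and dominated convergence, $\kappa(s)e^{-ys}\to\kappa(s)$ in $L^2(\mathbb R)$ as $y\downarrow0$. Thus $\hat\kappa(\cdot+iy)$ converges in $L^2(\mathbb R)$ to the Fourier transform $\hat\kappa$. The function $F_+/J$ is continuous up to $\mathbb R$, and $\xi^{-1}$ is continuous up to $(-t,t)$. So (13) also holds for almost every real $u$. Substituting $\zeta=\xi(u)$,

$$\int_{-t}^t|\hat\kappa(\zeta)-e^{is_0\zeta}|^2d\zeta=\int_{\mathbb R}|F_+-F|^2du=2\pi\|K-K_+\|_2^2.$$

For $f\in PW_t$ we have $\|f\|_2^2=2\pi\|\phi\|_2^2$. By Parseval's identity and Cauchy–Schwarz,

$$\Big|\int\kappa f-f(s_0)\Big|=\Big|\int_{-t}^t\phi(\zeta)\big(\hat\kappa(\zeta)-e^{is_0\zeta}\big)d\zeta\Big|\le\|f\|_2\,\|K-K_+\|_2.$$

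Take $\kappa_{s_0}=\operatorname{Re}\kappa$ and apply (11) and (12).

Finally, $F$ depends continuously on $s_0$ in $L^2(\mathbb R)$, and $\kappa$ is a bounded linear image of $F$ for fixed $N$. A jointly measurable version therefore exists. ■

### A.3 Bounding the Excess Error

**Proof of Theorem 1** Put $g_0=0$ and $\Lambda=\log(2|H|)$. The target accuracy is

$$1-\mathrm{err}(h)=A_0(h)+q\,\mathbb E_{\rm rare}\big[g_{h(X,Z)}(X,Z)\big].\tag{14}$$

Maximizing $A_0$ alone uses no labels and has excess error at most $q$. This settles the cases $b=0$ and $N<1$. Assume from now on that $b>0$ and $N\ge1$. We will use

$$\mathbb E_{\rm rare}\,e^{-X}=\frac1p\,\mathbb E_{\rm src}\big[\sigma(X)e^{-X}\big]=\frac{1-p}p.\tag{15}$$

*Deviation.* Suppose $\mathbb EW^2\le V$, and suppose that for every $h$ the mean of $W\mathbf 1[h(X,Z)=Y]$ is within $\epsilon_0$ of the expectation in (14). Choose $T=\sqrt{Vn/\Lambda}$. Clipping changes each mean by at most $V/T$.

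Let $R=\pm\bar W\mathbf 1[h(X,Z)=Y]$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb Ee^{(R-\mathbb ER)/T}\le e^{V/T^2}$. Jensen's inequality over the $2|H|$ choices of $h$ and sign gives

$$\mathbb E\max_{h,\pm}\frac1n\sum_{i=1}^n(R_i-\mathbb ER_i)\le\frac{T\Lambda}n+\frac VT.$$

The excess error is at most twice the largest error in estimating (14). Its expectation is therefore at most

$$2q\big(\epsilon_0+3\sqrt{V\Lambda/n}\big)=2q\big(\epsilon_0+3\sqrt{Vm/N}\big).\tag{16}$$

*The cases $b=\frac12$ and $\tau=\infty$.* Run Algorithm 1 with $\Delta=0$ and $W=\mathbf 1[Y\ne0]/(m\sigma(X-\log m))$. Then $\epsilon_0=0$, and (15) gives $\mathbb EW^2=\frac1m+\frac{1-p}p\le2S/m$. So (16) is at most $Cq\sqrt{S/N}$. The smaller of this and $q$ is at most $Cq(S/N)^b$. In both cases $a_\tau(b)=b$, and $S\ge1$, so the claim follows.

*The case $0<b<\frac12$ and $\tau<\infty$.* Choose $t>\tau$ with $a_t(b)\le a$. Kolmogorov's (1939) inequality states that, for a bounded function on $\mathbb R$ with bounded $l$th derivative and $0<j<l$,

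$$\|f^{(j)}\|_\infty\le\tfrac\pi2\,\|f\|_\infty^{1-j/l}\,\|f^{(l)}\|_\infty^{j/l}.$$

Letting $l\to\infty$ along a sequence with $M_l^{1/l}\to\tau$ gives $|\partial_x^jg_y|\le\frac\pi2\tau^j$. By Taylor's theorem, each $g_y(\cdot,z)$ is entire of exponential type at most $\tau$.

Condition on the anchor $(X,Z)$. Put $s_0=X-\log m$ and $f_y(s)=\psi(s-s_0)\,g_y(s+\log m,Z)$. This function has exponential type at most $t$, and $\|f_y\|_2^2\le\pi/\rho$. By the Paley–Wiener theorem, an entire function of type at most $t$ that is square integrable on $\mathbb R$ lies in $PW_t$. So $f_y\in PW_t$, and $f_y(s_0)=g_y(X,Z)$.

Given $X'$, the label $y\ge1$ is recorded with probability $m\sigma(X'-\log m)g_y(X',Z)$. Hence (2) gives

$$\mathbb E\big[W\mathbf 1[Y=y]\mid X,Z\big]=\int\kappa_{s_0}f_y,\qquad\mathbb E[W^2\mid X,Z]=\frac\pi{\rho m}\int\frac{\kappa_{s_0}^2}\sigma.$$

Since $2a_t(b)\le1$, Jensen's inequality and (15) give

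$$\mathbb E\,B(s_0)^2\le\big(1+m\,\mathbb E_{\rm rare}e^{-X}\big)^{2a_t(b)}\le(2S)^{2a_t(b)}\le2S^{2a}.$$

By Lemma 5 we may take $\epsilon_0=CS^aN^{-b}$ and $V=CS^{2a}N^{1-2b}/m$. Substituting in (16) proves (4). ■

### A.4 Constructing a Hidden Perturbation

The lower bound needs a smooth function that is as large as possible near the target's decision boundary, while no query reveals much about it.

**Lemma 6** *Fix $t\in(0,\infty)$ and $b\in[0,\frac12)$. Put $a=a_t(b)$ and $\nu_b=a_t'(b)$. For all sufficiently large $\ell$, there is a smooth function $G:\mathbb R\to\mathbb R$ such that:*

*(a) $|G^{(j)}|\le t^j$ for all $j\ge0$;*

*(b) $G(s)^2\sigma(s)\le\exp(-\nu_b\ell+\ell^{3/4})$ for all $s$;*

*(c) $G(s)\ge\exp\big(-(b\nu_b-a)\ell-\ell^{3/4}\big)$ for $s\in[1-\ell,2-\ell]$. If $b=0$, then $G\ge\frac12$ on this interval.*

**Proof** Let $v=\ell^{-3/4}$, $U\sim\mathcal N(0,v)$ and $\lambda=\nu_b\ell+b/v$. Define

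$$G(s)=\mathbb E\exp\big(is\,\xi(U)+i\lambda U\big).$$

It is real because $\xi$ is odd. Property (a) holds because $|\xi(U)|<t$.

For $0\le y<\frac12$, move the Gaussian integral to the line $\mathbb R+iy$. This is allowed because $\operatorname{Im}\xi$ is bounded. We obtain

$$G(s)=e^{y^2/(2v)-\lambda y}\;\mathbb E\exp\big(is\,\xi(U+iy)+i(\lambda-y/v)U\big).\tag{17}$$

Since $0\le\operatorname{Im}\xi(U+iy)<\frac12$, the expectation has modulus at most $\max\{1,e^{-s/2}\}$. Let $y\uparrow\frac12$ and use $\sigma(s)\le\min\{1,e^s\}$. This gives $G(s)^2\sigma(s)\le e^{1/(4v)-\lambda}$, which implies (b).

For (c), set $y=b$ in (17) and take real parts:

$$G(s)=e^{-b\nu_b\ell-b^2/(2v)}\;\mathbb E\big[e^{-s\operatorname{Im}\xi(U+ib)}\cos\Phi(U)\big],\qquad\Phi(u)=s\operatorname{Re}\xi(u+ib)+\nu_b\ell u.\tag{18}$$

Because $\xi(-\bar u)=-\overline{\xi(u)}$, the real part of $\xi(u+ib)$ is odd in the real variable $u$, and the imaginary part is even. By (8), for $|u|\le1$,

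$$\operatorname{Re}\xi(u+ib)=\nu_bu+O(|u|^3),\qquad\operatorname{Im}\xi(u+ib)=a+O(u^2).$$

The following estimates are uniform in $s\in[1-\ell,2-\ell]$, with constants depending only on $t$ and $b$.

- For $|u|\le\ell^{-7/20}$, we have $\Phi(u)=(s+\ell)\nu_bu+O(\ell|u|^3)=O(\ell^{-1/20})$. So $\cos\Phi(u)=1-o(1)$, and the integrand in (18) is positive.
- For $|u|\le\ell^{-1/2}$, the integrand is at least $ce^{a\ell}$. This range has probability at least $c\ell^{-1/8}$.
- By (10), the integrand always has modulus at most $e^{a\ell}$. Also $\Pr(|U|>\ell^{-7/20})\le2\exp(-\ell^{1/20}/2)$.

For large $\ell$, the expectation in (18) is therefore at least $c'\ell^{-1/8}e^{a\ell}$. Since $b^2/(2v)\le\ell^{3/4}/8$, the first claim of (c) follows. If $b=0$, then $G(s)=\mathbb E\cos\Phi(U)$, which tends to $1$ uniformly on the interval. ■

### A.5 Bounding the Information in Adaptive Queries

**Proof of Theorem 2** Fix $t\in(0,\tau)$ and $b\in[0,\frac12)$, to be chosen at the end. Put $\ell=\log S$ and take $G$ from Lemma 6. Because $t<\tau$ and every $M_j$ is positive, the number $c_t=\min\{\frac12,\inf_jM_j/t^j\}$ is positive. Define

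$$\eta=\frac1{24S^\nu},\qquad\alpha=\min\Big\{c_t,\ \sqrt\eta\,\exp\big(\tfrac12\nu_b\ell-\tfrac12\ell^{3/4}\big)\Big\},\qquad\Gamma(x)=\alpha\,G(x-\log m).$$

*The instances.* For $\omega\in\{\pm1\}^d$, let

$$g^\omega_1(x,z)=\tfrac12\big(1+\operatorname{sign}(z)\,\omega_{|z|}\,\Gamma(x)\big),\qquad g_2^\omega=1-g_1^\omega.$$

By Lemma 6(a), $|\Gamma|\le\frac12$ and $g^\omega\in\mathcal G_M$. Let $I=[\log p+1,\log p+2]$ and $\Gamma_*=\min_I\Gamma$. Since $I-\log m=[1-\ell,2-\ell]$, Lemma 6(c) gives

$$\Gamma_*\ge S^{-(b\nu_b-a_t(b))-\max\{0,\,\nu-\nu_b\}/2-o(1)},\tag{19}$$

where the $o(1)$ depends only on $M,t,b,\nu$.

Take $S_0\ge4$, so that $p\le\frac14$. For $x\in I$, the target odds of a rare label are

$$\frac{q(1-p)}{p(1-q)}\,e^x\ge(1-p)\,e>2.$$

So the target Bayes classifier predicts the likelier rare class on $I$. Let $H$ consist of one target Bayes classifier for each $\omega$. These $2^d$ classifiers are distinct, and excess error is the integral of a nonnegative pointwise regret.

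*Separation.* Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Let $L_j(h,\omega)$ be the part of the excess error of $h$ under $\omega$ that comes from $\{x\in I,\ |z|=j\}$.

At a point of this set, let $Q$ be the target posterior probability of a rare label. Predicting a rare class has regret $Q\Gamma$ under one of $\omega,\omega^j$. Predicting class $0$ has regret at least $Q\Gamma/2$ under both, because $1-Q\le Q/2$. Integrating, every classifier $h$ satisfies

$$L_j(h,\omega)+L_j(h,\omega^j)\ge q\beta\,\Gamma_*/d.\tag{20}$$

*Information.* Let $\mathbb P_\omega$ be the law of the learner's transcript and internal randomness. A query with $|z|\ne j$ has the same label distribution under $\omega$ and $\omega^j$. For a query with $|z|=j$, the Kullback–Leibler divergence between the two label distributions is

$$\sigma(x)\,\Gamma(x)\log\frac{1+\Gamma(x)}{1-\Gamma(x)}\le3\,\sigma(x)\,\Gamma(x)^2.$$

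By Lemma 6(b) and the choice of $\alpha$, we have $\Gamma(x)^2\sigma(x-\log m)\le\eta$. Also

$$\frac{\sigma(x)}{\sigma(x-\log m)}=\sigma(x)+m\,\sigma(-x)\le\sigma(x)+m.$$

The divergence of the query is therefore at most $3\eta(\sigma(x)+m)$.

Let $x_i$ denote the queried scores. The expected number of rare labels is $\mathbb E_\omega\sum_i\sigma(x_i)\le mn$. The chain rule for divergence, which allows adaptive queries, gives

$$\sum_{j=1}^d\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^j})\le3\eta\;\mathbb E_\omega\sum_i\big(\sigma(x_i)+m\big)\le6\eta mn.$$

Now $mn=N(d+1)\log2\le2dS^\nu$. By Pinsker's and Jensen's inequalities,

$$\frac1d\sum_{j=1}^d\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\le\sqrt{3\eta mn/d}\le\tfrac12.$$

Let $\hat h$ be the learner's output. Integrating (20) against the minimum of the two laws,

$$\mathbb E_\omega L_j(\hat h,\omega)+\mathbb E_{\omega^j}L_j(\hat h,\omega^j)\ge\frac{q\beta\Gamma_*}d\big(1-\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^j})\big).$$

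Sum over $j$ and average over $\omega$. For some $\omega$, the expected excess error is at least $q\beta\Gamma_*/4$.

*Choice of $b$ and $t$.* By (8), $\nu_b$ increases continuously from $\tanh\pi t$ to $\coth\pi t$.

- If $\nu\le\tanh\pi t$, take $b=0$.
- If $\tanh\pi t<\nu<\coth\pi t$, take $b$ with $\nu_b=\nu$.
- If $\nu\ge\coth\pi t$, take $b$ close to $\frac12$.

Since $a_t$ is convex, the quantity $b\nu_b-a_t(b)+\max\{0,\nu-\nu_b\}/2$ equals $\chi_t(\nu)$ in the first two cases. In the third, it tends to $(\nu-1)/2=\chi_t(\nu)$ as $b\uparrow\frac12$.

Moreover $a_t(b)=\frac1\pi\arg(\cos\pi b+i\tanh(\pi t)\sin\pi b)$. This converges to $a_\tau(b)$ uniformly in $b$ as $t\uparrow\tau$, also when $\tau=\infty$. So $\chi_t(\nu)\to\chi_\tau(\nu)$. We can thus fix $t$ and $b$, depending only on $M,\nu,\delta$, so that (19) gives $\Gamma_*/4\ge S^{-\chi_\tau(\nu)-\delta}$ for large $S$. This proves (5).

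If $\nu<\tanh\pi\tau$, choose $t<\tau$ with $\tanh\pi t>\nu$, and take $b=0$. For large $S$ we have $\alpha=c_t$ and $\Gamma_*\ge c_t/2$. The lower bound is then $c_t\,q\beta/8$. ■

## Appendix B. Minimax Rate and Label Complexity Corollaries

We first verify (7). For finite $\tau$, (8) shows that $b\mapsto\nu b-a_\tau(b)$ is strictly concave. Its endpoint values are $0$ and $(\nu-1)/2$. Its maximum is at $b=0$ if $\nu\le\tanh\pi\tau$, at $b=\frac12$ if $\nu\ge\coth\pi\tau$, and in the interior otherwise. For $\tau=\infty$ we have $a_\tau(b)=b$, and (7) is immediate.

**Proof of Corollary 3** In each use of Theorem 2 we take the Gaussian scores of Section 5, so that $\beta\ge0.24$.

(i) Let $\delta>0$. For the upper bound, apply Theorem 1 with a maximizing $b$ in (3) and $a=a_\tau(b)+\delta$. For the lower bound, apply Theorem 2 with $\nu+\delta$ in place of $\nu$. The function $\chi_\tau$ is $\frac12$-Lipschitz, so the two exponents meet as $\delta\downarrow0$.

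(ii) If $0<\nu<\tanh\pi\tau$, Theorem 2 bounds $\mathcal E$ below by a positive constant for every $n$ with $N\le S^\nu$. This constant eventually exceeds $\varepsilon$. If $\nu>\tanh\pi\tau$, then $\chi_\tau(\nu)>0$. By (i), the budget $n=\lceil S^\nu\log(2|H|)/m\rceil$ eventually gives $\mathcal E\le\varepsilon$. Letting $\nu$ approach $\tanh\pi\tau$ from both sides proves (6), since $q$ is fixed.

(iii) Take $m=d=1$ and $n=\lfloor S^\nu\rfloor$, and let $p\to0$. By (i), the assumed bound implies $\nu b-a\le\chi_\tau(\nu)$ for every $\nu>0$. Letting $\nu\to\infty$ and using (7) gives $b\le\frac12$. Now take $\nu=a_\tau'(b)$. Convexity of $a_\tau$ gives $\chi_\tau(\nu)=\nu b-a_\tau(b)$, and hence $a\ge a_\tau(b)$. ■
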